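\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\Supp}{\mathrm{supp}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\Oracle}{\mathrm{Oracle}}
\newcommand{\Dec}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Avoiding Nonsense Without Memorizing:\\ Valid Generation under Any Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanneke, Kalai, Kamath and Tzamos showed that an invalidity oracle lets a learner match the likelihood of the best valid model in a family while rarely generating nonsense. Their learner replaces doubtful samples by a fixed valid point, such as a training example. Its guarantee therefore says little about outputs that are new, or that answer a prompt. We remove this fallback. We require a model to be valid under a given \emph{decoder}, an arbitrary rule for extracting outputs from it, and prove that this is achievable for every decoder whenever the loss has finite fat-shattering dimension. No assumption is made on the data distribution, and the number of queries is optimal up to logarithmic factors. For prompted sampling and for sampling conditioned on novelty, we give an efficient reduction to the original optimization oracle. For black-box decoders we show that an oracle-based learner may need exponential work if it optimizes only during training, whereas polynomial work suffices if it can also optimize during generation.
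\end{abstract}

\section{Introduction}
\label{sec:intro}

When a family of generative models $Q$ does not contain the data distribution $p$, the member that best fits the data may generate mostly nonsense. Hanneke, Kalai, Kamath and Tzamos~\cite{HKKT18} proposed to correct this with an oracle that identifies invalid outputs. They asked for a distribution whose loss is within $\eps_1$ of that of the best fully valid $q^*\in Q$, and which is invalid with probability at most $\eps_2$. They showed that polynomially many queries suffice to find one.

They also observed that repeating training examples is a way to be valid without learning anything. Their definition does not rule this out. Suppose we fit a model $q$ to a corpus of \LaTeX{} formulas, with no regard for whether its samples compile. We then sample from $q$ with probability $\eps_2$, and otherwise print the first formula in the corpus. This generator is valid enough and needs no queries. Its log-loss is within $\log(1/\eps_2)$ of that of $q$, and it covers everything that $q$ covers. Yet its \emph{new} formulas are exactly as bad as those of $q$. Both improper learners of~\cite{HKKT18} use a fallback of this kind. One could discard the fallback and scale $\eps_2$ by the mass that remains, but that mass may be exponentially small, and the query bound then becomes exponential.

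Prompts raise the same difficulty. A user who types half a formula conditions the model on an event of tiny probability, and a bound on total invalid mass says nothing about the completion. Low temperatures and beam search also steer a model toward outputs that plain sampling would rarely produce.

We therefore measure validity on the outputs that are actually produced. The learner returns a model $q\in Q$ and a filter $A$, which is a set of permitted outputs. Its loss is computed after deleting all mass outside $A$, and the deleted mass is not moved anywhere. A \emph{decoder} is any randomized rule that inspects $(q,A)$ and the training set and selects a point of $A$. It might condition on a prompt, refuse to repeat training data, or list $2^{100}$ distinct outputs and pick one of them. We want loss within $\eps_1$ of that of $q^*$, with the decoder's output invalid with probability at most $\eps_2$.

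Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:main}, is that this is possible for \emph{every} decoder. If the loss is bounded by $M$ and has fat-shattering dimension $s$ at a scale proportional to $\eps_1$, then
$$\widetilde O\left(\frac{sM}{\eps_1\eps_2}\right)$$
invalidity queries suffice, regardless of the decoder and the size of the domain. Theorem~\ref{thm:lower} shows that this is optimal up to logarithms, already for plain sampling. Thus the standard condition under which likelihood training generalizes also suffices for valid generation without memorization. The learner cannot in general remove every invalid point from $A$. It can, however, keep the remaining ones out of the way of any decoder that is specified in advance.

That learner is not computationally efficient, and our other results concern efficiency given an optimization oracle. In Section~\ref{sec:voting} we treat decoders that sample in proportion to weights, which include prompts, temperature and conditioning on novelty. For these, the oracle of~\cite{HKKT18} suffices. Under the capped log-loss, prompts and novelty cost only a polynomial in the parameters of that paper.

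In Section~\ref{sec:extensions} the decoder is a black box, and may be an adversary who knows which points are invalid. Here a filter computed during training may require exponential work. In contrast, we give a filter that calls a signed loss minimizer on each candidate output and requires only polynomial work. When invalid outputs are reported to it, it lets through a bounded number of them \emph{in its entire lifetime}, and its loss is near-optimal throughout.

Our efficiency statements count calls to the decoder and the optimization oracle. Implementing either may be hard for a particular family. We do not address the partial-validity benchmark of~\cite{HKKT18}.

\subsection{Related Work}

For infinite families, \cite{HKKT18} assume both finite fat-shattering dimension and finite VC dimension $d$ of the supports, and use $\widetilde O(dM^2/(\eps_1^2\eps_2))$ queries. Theorem~\ref{thm:main} drops the second assumption and reaches a stronger conclusion. For finite families it also saves a factor of $M/\eps_1$ in queries, at the price of an extra term in the number of positive samples. Rittler and Chaudhuri~\cite{RC24} reduce the number of queries when $p\in Q$ or when the valid set belongs to a known VC class. In the latter case they also filter and renormalize a model. We make neither assumption.

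Novelty is central to language generation in the limit~\cite{KM24}, and obstacles to combining validity with breadth are studied in~\cite{KV24,KMV25,WGS25}. Learning to sample uniformly from an unknown concept~\cite{DDS15} also requires small relative error. For that realizable problem, Kalavasis, Li and Zampetakis~\cite{KLZ26} intersect consistent hypotheses to shrink the invalid region geometrically. They also show, under a cryptographic assumption, that samplers for single concepts cannot replace samplers for the intersections. In the agnostic setting an intersection may lose all of the data. Algorithm~\ref{alg:vote} instead extends the scheme of~\cite{HKKT18}, which asks one later model to vouch for a point, by asking for a random number of votes.

Permitting no invalid point at all is the requirement of Valiant's original model. Hanneke, Mehrotra, Velegkas and Zampetakis~\cite{HMVZ26} show that membership queries cannot achieve it even for some classes of VC dimension one. Classification with abstention on adversarial inputs is studied in~\cite{GKKM20,GHMS23,YB26,BEGNY26,Mon26}. From Goel, Hanneke, Moran and Shetty~\cite{GHMS23}, Section~\ref{sec:decoys} takes the idea of acting only when a mistake would reduce a potential defined by the data distribution. Their potential is a shattering probability for a realizable binary problem. Ours is an optimal training objective, in the spirit of random playouts~\cite{RSS12}. Limits of optimization oracles in online learning were established in~\cite{HK16}.

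The proof of Theorem~\ref{thm:main} builds on three known ideas: grouping hypotheses by their behavior on a sample, as in~\cite{HKLM22}; halving and weighted majority~\cite{Lit88,LW94}; and choosing each exploration step by a minimax argument, as in~\cite{LS20}.

\section{Problem Formulation}
\label{sec:problem}

Let $X$ be countable, let $p$ be an unknown distribution on $X$, and let $V\supseteq\Supp(p)$ be an unknown set of valid points. The learner draws a sample $X_P$ from $p$ and may query $\Inv(x)=\Ind[x\notin V]$. A nonincreasing function $L:[0,1]\to[0,M]$ defines $\Loss(q)=\E_{x\sim p}[L(q_x)]$. Two examples are the capped log-loss $L(t)=\min(M,\ln(1/t))$ and the coverage loss $L(t)=\Ind[t=0]$. As in~\cite{HKKT18}, the benchmark $q^*$ has least loss among the members of $Q$ supported in $V$. Our proofs use only that $\Supp(q^*)\subseteq V$.

It is convenient to work with the \emph{gain} of a model and the set on which it is positive:
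$$f_q(x)=\frac{L(0)-L(q_x)}{M}\in[0,1],\qquad S_q=\{x:f_q(x)>0\}\subseteq\Supp(q).$$
We write $p(f)$ for $\E_{x\sim p}[f(x)]$.

\begin{definition}
A \emph{filtered model} is a pair $(q,A)$ with $q\in Q$ and $A\subseteq S_q$. Its loss is
$$\Loss(q,A)=\E_{x\sim p}\big[L(q_x\cdot\Ind[x\in A])\big]=L(0)-M\,p(f_q\Ind_A).$$
A \emph{decoder} $\Dec$ assigns to each filtered model a distribution $\Dec(q,A)$ on $A\cup\{\bot\}$, where $\bot$ means that there is no output. The decoder may also depend on $X_P$. We set $\Inv(\bot)=0$ and $\Inv_\Dec(q,A)=\E_{x\sim\Dec(q,A)}[\Inv(x)]$.
\end{definition}

Given $\Dec$, $\eps_1\in(0,M]$ and $\eps_2\in(0,1]$, the goal is to find a filtered model with
\begin{equation}
\label{eq:goal}
\Loss(q,A)\le\Loss(q^*)+\eps_1\qquad\text{and}\qquad\Inv_\Dec(q,A)\le\eps_2 .
\end{equation}
The notation $\widetilde O$ hides factors polylogarithmic in the displayed parameters.

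\begin{remark}
The \emph{plain} decoder samples from $q(\cdot\mid A)$. Normalizing cannot increase the loss, so \eqref{eq:goal} for this decoder solves the problem of~\cite{HKKT18}. (If $A$ is empty, any valid point does.) The \emph{novelty} decoder samples from $q(\cdot\mid A\setminus X_P)$. It returns $\bot$ only when $A\subseteq X_P$, which \eqref{eq:goal} allows only if the training points alone account for a near-optimal loss. Similarly, consider the coverage loss and a decoder that completes a prefix of a fresh $x\sim p$. It lacks a permitted completion with probability at most $p(X\setminus A)\le\Loss(q^*)+\eps_1$. So under these decoders the learner cannot obtain validity by staying silent.
\end{remark}

\section{Sampling Decoders}
\label{sec:sampling}

We start with decoders that sample from a reweighted model. They admit a simple oracle-efficient learner, and the plain decoder already gives our lower bound on queries.

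\subsection{Example: Prompts, Temperature and Novelty}
\label{sec:voting}

A \emph{sampling decoder} draws a prompt $u$ from a distribution that does not depend on $(q,A)$. The prompt and the model determine weights $w=w_{u,q}:X\to[0,\infty)$. The decoder outputs $x\in A$ with probability $w(x)/w(A)$, or $\bot$ if $w(A)=0$. It has \emph{range} $b\ge1$ if $w(S_q)\le2^bw(x)$ whenever $x\in S_q$ and $w(x)>0$.

Under the capped log-loss, $S_q=\{x:q_x>e^{-M}\}$. Conditioning $q$ on any event, such as extending a prefix and lying outside $X_P$, therefore has range $O(1+M)$. Sampling in proportion to $q_x^{1/\tau}$ on such an event has range $O(1+M+M/\tau)$.

Let $\Oracle(X_P,X_N)$ be the oracle of~\cite{HKKT18}. It returns a $q\in Q$ of least empirical loss on $X_P$ among those whose support avoids $X_N$. Algorithm~\ref{alg:vote} uses it to produce models $q^1,\dots,q^T$. Write $S_t=S_{q^t}$, and for $i<t$ let
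$$A^t_{i,k}=\{x\in S_i: x\in S_j\text{ for at least $k$ indices $j$ with } i<j<t\}.$$

\begin{algorithm}[ht]
\caption{Filtering by a random number of votes}
\label{alg:vote}
\begin{algorithmic}[1]
\STATE Draw a set $X_P$ of $P$ samples from $p$.
\FOR{$t=1,\dots,T$}
\STATE Define $\mu_t$: pick $i\in[T]$ and $k\in[J]$ uniformly, then draw from $\Dec(q^i,A^t_{i,k-1})$ if $i<t$ and output $\bot$ otherwise.
\STATE Query $n$ draws from $\mu_t$, let $X_N$ be the invalid ones, and set $q^t\leftarrow\Oracle(X_P,X_N)$.
\ENDFOR
\RETURN $(q^i,A^{T+1}_{i,k})$ for uniformly random $i\in[T]$ and $k\in[J]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:vote}
Let $Q$ be finite and let $\Dec$ be a sampling decoder of range $b$. With
$$P=\Theta\left(\frac{M^2}{\eps_1^2}\log(2|Q|)\right),\quad J=\left\lceil\frac{32b}{\eps_2}\right\rceil,\quad T=\left\lceil\frac{32JM}{\eps_1}\right\rceil,\quad n=\left\lceil\frac{64T}{\eps_2}\ln(16T|Q|)\right\rceil,$$
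Algorithm~\ref{alg:vote} achieves \eqref{eq:goal} with probability at least $3/4$. It makes $T$ calls to $\Oracle$ and $\widetilde O\big(b^2M^2\log|Q|/(\eps_1^2\eps_2^3)\big)$ invalidity queries and black-box calls to $\Dec$.
\end{theorem}

\begin{proof}
With probability $15/16$, all empirical losses are accurate to within $\eps_1/4$. Since $q^*$ is feasible in every oracle call, $\Loss(q^t)\le\Loss(q^*)+\eps_1/2$ for all $t$. Next, put $\eta=\eps_2/(64T)$. A model $q$ with $\mu_t(S_q\setminus V)>\eta$ is feasible in round $t$ with probability at most $e^{-\eta n}$. Hence, with probability $15/16$, we have $\mu_t(S_t\setminus V)\le\eta$ for all $t$. Assume both events, and write $A_{i,k}=A^{T+1}_{i,k}$.

If $x\in S_i\setminus A_{i,k}$, then $S_i$ is one of the last $J$ sets that contain $x$. Therefore $\E_{i,k}[p(S_i\setminus A_{i,k})]\le J/T$. By Markov's inequality, filtering adds more than $\eps_1/2$ to the loss with probability at most $1/16$.

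For the invalidity, fix $i$ and a prompt $u$, and let $w=w_{u,q^i}$ and $m_k=w(A_{i,k})$. Call $k\in[J]$ \emph{steep} if $0<m_k<m_{k-1}/2$. The sequence $m_k$ is nonincreasing and its positive terms are at least $2^{-b}m_0$, so at most $b$ indices are steep. Suppose that $k$ is not steep and $m_k>0$. Each $x\in A_{i,k}$ lies in $A^t_{i,k-1}\cap S_t$, where $t$ is the round of its $k$th vote. Also $w(A^t_{i,k-1})\le m_{k-1}\le2m_k$. Thus, reading $0/0$ as $0$,
$$\frac{w(A_{i,k}\setminus V)}{m_k}\le2\sum_{t>i}\frac{w\big((A^t_{i,k-1}\cap S_t)\setminus V\big)}{w(A^t_{i,k-1})}.$$
Averaging over $u$, $i$ and $k$ gives
$$\E_{i,k}\big[\Inv_\Dec(q^i,A_{i,k})\big]\le\frac bJ+2\sum_{t=1}^T\mu_t(S_t\setminus V)\le\frac{\eps_2}{16}.$$
Markov's inequality contributes a fourth failure probability of $1/16$.
\end{proof}

\subsection{A Lower Bound on Queries}

\begin{theorem}
\label{thm:lower}
Let $d,n\ge1$, $\eps_1\le1/64$ and $\eps_2\le1/8$. There is a finite family $Q$, whose supports have VC dimension $d$, with the following property. Under the coverage loss and the plain decoder, any learner that uses $n$ samples and achieves \eqref{eq:goal} with probability $3/4$ must make $\Omega(d/(\eps_1\eps_2))$ queries.
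\end{theorem}

Multiplying the loss by $M$ turns this into $\Omega(dM/(\eps_1\eps_2))$.

\begin{proof}
Let $K=\lfloor1/(8\eps_1)\rfloor\ge8$ and $\theta=4\eps_2$. The domain consists of disjoint boxes $C_{i,k}$ of size $N$, for rows $i\in[d]$ and $k\in[K]$. Terms $o(1)$ refer to $N\to\infty$. For $\sigma\in[K]^d$, let $q_\sigma$ be uniform on $\bigcup_iC_{i,\sigma_i}$. These supports have VC dimension $d$. Choose $\sigma^*$ uniformly, and mark each point independently with probability $\theta$. A point is invalid if it is marked and lies outside $\Supp(q_{\sigma^*})$. Let $p$ be uniform on the unmarked points.

Suppose the learner makes at most $dK/(128\theta)$ queries and returns $(q_\sigma,A)$. We may assume that the $n$ samples are drawn uniformly and declared unmarked, with all other marks independent. This changes the experiment by $o(1)$ in total variation, since the fraction of unmarked points concentrates at $1-\theta$. We also tell the learner the mark of each point it queries.

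Information about $\sigma^*$ now comes only from \emph{hits}, that is, queries to new marked points. A hit in $C_{i,k}$ reveals only whether $\sigma^*_i=k$. The expected number of hits is at most $dK/128$, so in expectation at most $d/16$ rows receive more than $K/8$ hits. In any row, the first $\lfloor K/8\rfloor$ hits and the final choice $\sigma_i$ amount to at most $K/4$ guesses at $\sigma_i^*$. One of them is right with probability at most $1/4$. The expected fraction of rows with $\sigma_i=\sigma^*_i$ is therefore at most $5/16$. With probability at least $3/8$, this fraction is at most $1/2$.

The marks of points that were neither sampled nor queried are independent of $A$ and $\sigma^*$. So with probability $1-o(1)$ we have $p(A)=|A|/(dKN)\pm o(1)$ and $p(\Supp(q_{\sigma^*}))=1/K\pm o(1)$, and $A$ contains $\theta|A\setminus\Supp(q_{\sigma^*})|\pm o(N)$ invalid points. The loss requirement then forces $|A|\ge(7/8-o(1))dN$. If at most half of the rows are right, the invalidity is at least $3\theta/8-o(1)>\eps_2$. The learner thus succeeds with probability at most $5/8+o(1)$.
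\end{proof}

\section{Arbitrary Decoders}
\label{sec:main}

We now match this lower bound for every decoder. In this section the learner knows the map $\Dec$, and its computation is unrestricted.

Let $F=\{f_q:q\in Q\}$. Recall that $\fat_\rho(F)$ is the largest number of points $x_i$ for which there are thresholds $v_i$ such that every pattern of inequalities $f(x_i)\ge v_i+\rho$ or $f(x_i)\le v_i-\rho$ is realized by some $f\in F$. Set
$$\gamma=\frac{\eps_1}{8M},\quad\beta=\frac{\eps_2}{20},\quad h=\left\lceil\log_2\left(2+\frac1\gamma\right)\right\rceil,\quad r=\lceil\log_2(32h)\rceil,\quad\kappa=\frac{\gamma}{32hr},\quad s=1+\fat_{\gamma/24}(F).$$
For finite $Q$ we have $s\le1+\log_2|Q|$.

\subsection{Algorithm}

If $Q$ were finite, we could permit only those points supported by a $\kappa$ fraction of the surviving models. Any invalid output would then eliminate that fraction. For infinite $Q$ we group the models into finitely many cells and let the cells vote. The difficulty is that models in one cell agree only on most of $p$, and the decoder may select exactly the points on which they disagree. We handle this by randomizing the set for which each cell votes.

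\paragraph{Cells.} The following consequence of known covering bounds is proved in Appendix~\ref{sec:appendix}.

\begin{lemma}
\label{lem:cells}
For a sample $X_P$ of size $P=\widetilde O(s/\gamma^2+s/(\beta\kappa))$, the family $Q$ can be partitioned into $N$ cells, with $\ln N=O(s\log^2(P/\gamma))$, so that gains in the same cell differ by at most $\gamma$ at each point of $X_P$. With probability at least $7/8$, moreover:
\begin{enumerate}
\item[(a)] the empirical mean of every $f\in F$ is within $\gamma$ of $p(f)$;
\item[(b)] $p\{x:|f_q(x)-f_{q'}(x)|>3\gamma\}\le\beta\kappa$ whenever $q$ and $q'$ share a cell.
\end{enumerate}
\end{lemma}

Choose a representative $q_j$ of each cell $j$, and let $U_j=\{x:f_{q_j}(x)>3\gamma\}$. Let $\cK_j$ be the closure of $\{S_q:q\text{ in cell }j\}$ in the product topology on $\{0,1\}^X$. This is a compact metrizable space. For a \emph{level} $\ell\in\{0,\gamma,2\gamma,\dots\}\cap[0,1]$, let $\cJ_\ell$ be the set of cells whose representative has empirical gain at least $\ell$.

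\paragraph{Plans.} A probability measure $\pi$ on $\cK_j$ defines a \emph{core} of cell $j$, namely the set
$$\big\{x\in U_j:\ \Pr_{S\sim\pi}[x\notin S]\le\beta\big\}.$$
A \emph{plan} $B=(B_j)_{j\in\cJ_\ell}$ is a choice of one core for each cell. Given positive weights $w_j$, normalized to $\bar w_j=w_j/\sum_iw_i$, define
$$W_B(x)=\sum_j\bar w_j\Ind[x\in B_j],\qquad A_{B,i}=\{x\in B_i:W_B(x)\ge\kappa\}.$$
To \emph{execute} $B$, draw $i\sim\bar w$ and then $x\sim\Dec(q_i,A_{B,i})$. The \emph{responsibility} of cell $j$ for the outcome is
$$a^B_j(x)=\frac{\kappa\,\Ind[x\in B_j]}{W_B(x)},\qquad a^B_j(\bot)=0.$$
For every possible outcome, $a_j^B(x)\in[0,1]$. If $x\ne\bot$, then $\sum_j\bar w_ja^B_j(x)=\kappa$.

A distribution over plans is \emph{balanced} if, when a plan $B$ is drawn from it and executed,
\begin{equation}
\label{eq:balanced}
\E\big[a_j^B(x)\,(\Ind[x\notin S]-\beta)\big]\le\beta\kappa\qquad\text{for all }j\in\cJ_\ell\text{ and }S\in\cK_j.
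\end{equation}
In words, whichever member of a cell is the valid one, the cell is rarely held responsible for a point outside that member. Given $X_P$ and the weights, this condition involves neither $p$ nor $V$, so it can be arranged without queries.

\begin{algorithm}[ht]
\caption{One run at level $\ell$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $w_j\leftarrow1$ for all $j\in\cJ_\ell$, and $T\leftarrow\lceil2\ln(2N)/(\beta\kappa)\rceil$.
\FOR{$t=1,\dots,T$}
\STATE Draw $B$ from a distribution that is balanced for the current weights.
\STATE Execute $B$ to obtain $i$ and $x$. The model of round $t$ is $(q_i,A_{B,i})$.
\STATE Query $c_t\leftarrow\Inv(x)$.
\STATE Set $w_j\leftarrow w_j\big(1-\tfrac12a^B_j(x)(c_t-2\beta)\big)$ for all $j\in\cJ_\ell$.
\ENDFOR
\RETURN the model of a uniformly random round.
\end{algorithmic}
\end{algorithm}

\paragraph{The learner.} To \emph{try} a level, run Algorithm~\ref{alg:main} independently $r$ times. Test each returned model on $\Theta(\log(hr)/\beta)$ decoder outputs, and pass it if at most a $15\beta$ fraction are invalid. The level succeeds if some model passes. It fails if none does, or if $\cJ_\ell$ is empty. The learner performs a binary search over levels, moving up after a success and down after a failure. This takes at most $h$ tries. It returns a passing model from the highest successful level.

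\subsection{Analysis}

\begin{theorem}
\label{thm:main}
For every family $Q$ with $s<\infty$ and every decoder $\Dec$, this learner achieves \eqref{eq:goal} with probability at least $3/4$. It uses
$$\widetilde O\left(\frac{sM^2}{\eps_1^2}+\frac{sM}{\eps_1\eps_2}\right)\text{ samples from $p$}\qquad\text{and}\qquad\widetilde O\left(\frac{sM}{\eps_1\eps_2}\right)\text{ invalidity queries.}$$
\end{theorem}

The proof has three parts. Lemma~\ref{lem:balanced} shows that the algorithm is well defined. Lemmas~\ref{lem:inv} and~\ref{lem:loss} control the invalidity of a run and the mass that its filter removes.

\begin{lemma}
\label{lem:balanced}
For any positive weights there is a finitely supported balanced distribution over plans.
\end{lemma}

\begin{proof}
Let $\cK$ be the disjoint union of the $\cK_j$ for $j\in\cJ_\ell$. Let $\nu_B$ be the law of $x$ when $B$ is executed, and define on $\cK$ the function
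$$\varphi_B(j,S)=\sum_{x\in X:\,\nu_B(x)>0}\nu_B(x)\,a^B_j(x)\,(\Ind[x\notin S]-\beta).$$
Each term is continuous in $S$ and the series converges uniformly, so $\varphi_B\in C(\cK)$.

Let $\Pi$ be a Borel probability measure on $\cK$. Let $\pi_j$ be its conditional law on $\cK_j$, chosen arbitrarily if $\Pi(\cK_j)=0$. Let $B$ consist of the cores defined by the $\pi_j$. Then
\begin{equation}
\label{eq:response}
\int\varphi_B\,d\Pi=\sum_j\Pi(\cK_j)\sum_x\nu_B(x)\,a^B_j(x)\Big(\Pr_{S\sim\pi_j}[x\notin S]-\beta\Big)\le0,
\end{equation}
because $a_j^B(x)>0$ only if $x\in B_j$. The inequality holds term by term, which is why the decoder does not matter.

Suppose the convex hull of the functions $\varphi_B$ misses the open convex set $\mathcal O=\{g\in C(\cK):\max g<\beta\kappa\}$. By the Hahn--Banach theorem, some nonzero continuous linear functional $\Lambda$ satisfies $\Lambda(g)\le\Lambda(\varphi_B)$ for all $g\in\mathcal O$ and all $B$. As $\mathcal O$ contains the cone of nonpositive functions, $\Lambda$ is positive. After scaling, the Riesz representation theorem identifies it with a probability measure $\Pi$. Taking $g$ constant gives $\int\varphi_B\,d\Pi\ge\beta\kappa$ for every $B$, contradicting \eqref{eq:response}. So some finite convex combination of the $\varphi_B$ lies in $\mathcal O$, which gives \eqref{eq:balanced}.
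\end{proof}

Let $j^*$ be the cell that contains $q^*$.

\begin{lemma}
\label{lem:inv}
If $j^*\in\cJ_\ell$, the model $(q_i,A)$ returned by Algorithm~\ref{alg:main} satisfies $\E[\Inv_\Dec(q_i,A)]\le5\beta$.
\end{lemma}

\begin{proof}
A round with $x\ne\bot$ multiplies the total weight by $1-\kappa(c_t-2\beta)/2$. A round with $x=\bot$ has $c_t=0$ and leaves the total unchanged. In both cases the factor is at most $\exp(-\kappa(c_t-2\beta)/2)$. Hence the final weight of $j^*$ satisfies
\begin{equation}
\label{eq:total}
\ln w_{j^*}\le\ln N-\frac\kappa2\sum_{t=1}^T(c_t-2\beta).
\end{equation}

Consider one round, and put $a=a^B_{j^*}(x)$ and $v=a(c_t-2\beta)/2\in[-\beta,1/2]$. Then $-\ln(1-v)\le v+v^2$. If $c_t=1$, the right side is at most $a(3/4-\beta)$. If $c_t=0$, it is at most $-a\beta(1-\beta)$. Since $\beta\le1/4$ and $S_{q^*}\subseteq V$, in both cases
$$-\ln(1-v)\le\tfrac34\,a\,(c_t-\beta)\le\tfrac34\,a\,(\Ind[x\notin S_{q^*}]-\beta).$$
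By \eqref{eq:balanced}, the last expression has conditional expectation at most $\beta\kappa$ given the earlier rounds. Summing over rounds, $\E[\ln w_{j^*}]\ge-T\beta\kappa$. With \eqref{eq:total}, this yields
$$\frac1T\sum_{t=1}^T\E[c_t]\le4\beta+\frac{2\ln N}{\kappa T}\le5\beta.$$
Finally, $\E[c_t]$ is the expected invalidity of the model of round $t$.
\end{proof}

\begin{lemma}
\label{lem:loss}
If Lemma~\ref{lem:cells}(b) holds, then at any level the model $(q_i,A)$ returned by Algorithm~\ref{alg:main} satisfies $\E[p(U_i\setminus A)]\le2\kappa$.
\end{lemma}

\begin{proof}
If $q$ is in cell $j$, then $f_{q_j}-f_q>3\gamma$ on $U_j\setminus S_q$, so $p(U_j\setminus S_q)\le\beta\kappa$. The map $S\mapsto p(U_j\setminus S)$ is continuous, so this bound holds for all $S\in\cK_j$. If the core $B_j$ is defined by $\pi$, Markov's inequality gives
$$p(U_j\setminus B_j)\le\frac1\beta\,\E_{S\sim\pi}[p(U_j\setminus S)]\le\kappa.$$
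Furthermore, for any plan and any weights,
$$\sum_i\bar w_i\,p(B_i\setminus A_{B,i})=\E_{x\sim p}\big[W_B(x)\,\Ind[W_B(x)<\kappa]\big]\le\kappa.$$
Adding the two bounds proves the claim for the model of each round.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on a sample satisfying Lemma~\ref{lem:cells}(a) and (b). This also fixes the decoder. Let $\ell^*$ be the highest level with $j^*\in\cJ_{\ell^*}$. The empirical gain of $q_{j^*}$ is at least $p(f_{q^*})-2\gamma$, so $\ell^*\ge p(f_{q^*})-3\gamma$. There are at most $hr$ runs, and we exclude three further events.
\begin{itemize}
\item Some run returns a model with $p(U_i\setminus A)>\gamma$. By Lemma~\ref{lem:loss}, this has probability at most $2\kappa hr/\gamma=1/16$.
\item At some tried level $\ell\le\ell^*$, all $r$ models have invalidity above $10\beta$. By Lemma~\ref{lem:inv}, this has probability at most $h2^{-r}\le1/32$.
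\item Some test rejects a model with invalidity at most $10\beta$, or passes one with invalidity above $20\beta$. By Chernoff bounds, this has probability at most $1/32$.
\end{itemize}
Together with the failure of Lemma~\ref{lem:cells}, these events have probability at most $1/4$.

Outside them, no level $\ell\le\ell^*$ fails. The search therefore returns a model $(q_i,A)$ from a level at least $\ell^*$, and its invalidity is at most $20\beta=\eps_2$. Since $f_{q_i}\le3\gamma$ outside $U_i$,
$$p(f_{q_i}\Ind_A)\ge p(f_{q_i})-3\gamma-p(U_i\setminus A)\ge(\ell^*-\gamma)-4\gamma\ge p(f_{q^*})-8\gamma.$$
As $8\gamma M=\eps_1$, this is the loss bound. The number of queries is $hr\,(T+O(\log(hr)/\beta))=\widetilde O(s/(\beta\gamma))$, and the number of samples is given by Lemma~\ref{lem:cells}.
\end{proof}

\section{Extensions to Black-Box Decoders}
\label{sec:extensions}

A decoder such as a human red team can be run but not described, and it may know $V$. We now ask whether such decoders can be handled with few calls to an optimization oracle. Besides $\Oracle$, we consider the \emph{signed} oracle $\Oracle^\pm(Y,Z)$. For lists $Y$ and $Z$, it returns a $q\in Q$ that minimizes $\sum_{y\in Y}L(q_y)-\sum_{z\in Z}L(q_z)$. We assume that the minimum is attained and that returned models can be evaluated.

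\subsection{Impossibility of Precomputed Filters}

Call a learner \emph{precomputing} if it accesses $Q$ only through the two oracles, accesses $\Dec$ only by running it, and specifies each filter as an explicit subset of $X$. Its \emph{cost} is the total number of samples, invalidity queries, decoder calls and points passed to the oracles. All other computation is free, and the oracles return complete descriptions of models. Algorithm~\ref{alg:vote} is of this type.

\begin{theorem}
\label{thm:precomputed}
For every $N\ge100$ there is a distribution over instances, including the decoder and the oracles' tie-breaking rule, with $|Q|\le N+1$, $|X|=100N^2$, the coverage loss and $\Loss(q^*)=0$, such that the following holds. Any precomputing learner of cost at most $N/100$ finds a model with $\Loss(q,A)\le1/4$ and $\Inv_\Dec(q,A)<1$ with probability less than $1/10$.
\end{theorem}

\begin{proof}
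Draw $z_1,\dots,z_N$ independently and uniformly from $X$. For $0\le t\le N$, let $q^t$ be uniform on $S_t=X\setminus\{z_1,\dots,z_t\}$. Set $Q=\{q^0,\dots,q^N\}$, $V=S_N$ and $p=q^N$. The oracles break ties toward the smallest $t$. If $|A|\ge|X|/2$, the decoder examines $z_1,z_2,\dots$ in order and outputs the first one in $A$. If there is none, or if $|A|<|X|/2$, it outputs $\bot$.

At any time, the points examined so far form a prefix $z_1,\dots,z_t$. Consider an ideal experiment in which samples come from $q^t$, queries are answered according to $S_t$, and the oracles optimize over $q^0,\dots,q^t$. In it, the unexamined points remain uniform and independent of the learner's view. The real and ideal experiments can be coupled to agree until a sample, query or oracle input equals an unexamined point. Indeed, on all other inputs $q^t,\dots,q^N$ are tied. They therefore disagree with probability at most $(N/100)\cdot N/|X|=10^{-4}$.

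In the ideal experiment, a decoder call examines at most two new points in expectation. So with probability at least $24/25$, at least $N/2$ points are unexamined at the end. A filter with loss at most $1/4$ has size at least $\frac34(|X|-N)\ge|X|/2$. The probability that the returned filter is this large and misses $N/2$ unexamined points is at most $2^{-N/2}$. If it is this large and contains one of them, the decoder's output is surely invalid. The success probability is at most $10^{-4}+1/25+2^{-N/2}<1/10$.
\end{proof}

\subsection{Optimizing at Generation Time}
\label{sec:decoys}

This barrier disappears if the filter may call $\Oracle^\pm$ when it is shown a candidate output. We prove this in a stronger, lifelong setting. The learner publishes a filtered model. An adversary, who sees $V$ and the learner's whole state, may \emph{report} any invalid point that the filter permits. The learner then publishes a new model, and so on.

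In this subsection $X$ is finite, so that $\log|X|$ is the length of an output. Let $\gamma=\eps_1/(5M)$. We assume only that $m$ is large enough for the loss to generalize under $p$, in the sense that for independent $y_i,y_i'\sim p$,
\begin{equation}
\label{eq:gap}
\E\ \sup_{q\in Q}\left|\frac1m\sum_{i=1}^m\big(f_q(y_i)-f_q(y_i')\big)\right|\le\gamma.
\end{equation}
For finite $Q$, Hoeffding's lemma shows that $m=\lceil\ln(2|Q|)/\gamma^2\rceil$ suffices.

\subsubsection{Algorithm}

We permit a point if training against it would make the fit noticeably worse. Writing $+$ for concatenation of lists, let
$$G(Y,Z)=\max\Big\{0,\ \max_{q\in Q}\Big(\sum_{y\in Y}f_q(y)-\sum_{z\in Z}f_q(z)\Big)\Big\},$$
which takes one call to $\Oracle^\pm$ to compute. A \emph{probe} $\omega=(Y,D)$ consists of $m$ samples $Y$ from $p$ and $j$ further samples $D$ from $p$, where $j$ is uniform on $\{0,\dots,m-1\}$. The points of $D$ are \emph{decoys}: valid examples that we deliberately treat as invalid. Given the list $Z$ of reports, the \emph{price} of $x$ is
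$$\Delta_\omega(Z,x)=G(Y,D+Z)-G(Y,D+Z+x).$$

\begin{algorithm}[ht]
\caption{Filtering by price, with decoys}
\label{alg:decoy}
\begin{algorithmic}[1]
\STATE Draw independent probes $\omega_i=(Y_i,D_i)$ for $i\in[R]$, and $x_1,\dots,x_R\sim p$. Let $Z$ be empty.
\LOOP
\STATE Define $A_Z=\{x:\frac1R\sum_i\Delta_{\omega_i}(Z,x)\ge\gamma\}$, with membership evaluated on demand.
\STATE Choose $i$ to maximize $\sum_k\Delta_{\omega_i}(Z,x_k)\Ind[x_k\in A_Z]$, and set $q\leftarrow\Oracle^\pm(Y_i,D_i+Z)$.
\STATE Publish $(q,A_Z\cap S_q)$. When a point is reported, append it to $Z$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsubsection{Analysis}

\begin{theorem}
\label{thm:decoy}
Assume \eqref{eq:gap}, and let $K=\lfloor m/\gamma\rfloor$ and $R=\Theta\big((K\log(|X|+1)+\log(1/\delta))/\gamma^2\big)$. Against any adversary, Algorithm~\ref{alg:decoy} receives at most $K$ reports. With probability at least $1-\delta$, every model it publishes has loss at most $\Loss(q^*)+\eps_1$. It uses $O(mR)$ samples in total, $O(R^2)$ oracle calls per published model, and $2R$ oracle calls per evaluation of the filter.

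Consequently, for any black-box decoder, \eqref{eq:goal} can be achieved with probability $1-2\delta$ using $O(K\log(K/\delta)/\eps_2)$ invalidity queries.
\end{theorem}

For finite $Q$ this gives $K=O(M^3\log(2|Q|)/\eps_1^3)$. On the instances of Theorem~\ref{thm:precomputed}, all of these costs are polynomial in $\log N$. The main step is to show that real data has a high price.

\begin{lemma}
\label{lem:price}
For every fixed list $Z$ of invalid points, $\E_\omega\E_{x\sim p}[\Delta_\omega(Z,x)]\ge p(f_{q^*})-\gamma$.
\end{lemma}

\begin{proof}
Let $g_j$ be the expectation of $G(Y,D+Z)$ when $D$ consists of exactly $j$ samples. A fresh $x\sim p$ is distributed as one more decoy, so
$$\E_\omega\E_x[\Delta_\omega(Z,x)]=\frac1m\sum_{j=0}^{m-1}(g_j-g_{j+1})=\frac{g_0-g_m}{m}.$$
Since $f_{q^*}$ vanishes on $Z$, we have $g_0\ge m\,p(f_{q^*})$. Deleting $Z$ can only increase $G$, so \eqref{eq:gap} gives $g_m\le m\gamma$.
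\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decoy}]
The potential $\frac1R\sum_iG(Y_i,D_i+Z)$ lies in $[0,m]$. Every reported point belongs to $A_Z$, so appending it lowers the potential by at least $\gamma$. Hence there are at most $K$ reports.

Let $q=\Oracle^\pm(Y_i,D_i+Z)$. Appending $x$ to the second list raises the objective in $G$ for no model, and lowers it for $q$ by exactly $f_q(x)$. Therefore
\begin{equation}
\label{eq:envelope}
0\le\Delta_{\omega_i}(Z,x)\le f_q(x)\le1 .
\end{equation}
There are at most $(|X|+1)^K$ lists $Z$ of at most $K$ invalid points. Apply Hoeffding's inequality first to the probes, using Lemma~\ref{lem:price}, and then to $x_1,\dots,x_R$ given the probes. Except with probability $(|X|+1)^K(1+2R)e^{-2R\gamma^2}\le\delta$, every such list has two properties:
\begin{itemize}
\item $\frac1R\sum_i\E_{x\sim p}[\Delta_{\omega_i}(Z,x)]\ge p(f_{q^*})-2\gamma$;
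\item for every $i$, the points $x_k$ estimate $v_i=\E_{x\sim p}[\Delta_{\omega_i}(Z,x)\Ind[x\in A_Z]]$ to within $\gamma$.
\end{itemize}
Outside $A_Z$ the average price is below $\gamma$, so $\frac1R\sum_iv_i\ge p(f_{q^*})-3\gamma$. The chosen index thus has $v_i\ge p(f_{q^*})-5\gamma$. By \eqref{eq:envelope}, $p(f_q\Ind_{A_Z})\ge v_i$, which is the loss bound. It holds for all lists at once, and hence for the list chosen by the adversary. The counts of samples and oracle calls follow from the algorithm.

For a black-box decoder, query $\lceil\ln((K+1)/\delta)/\eps_2\rceil$ of its outputs on the current model. Report an invalid one if there is any, and otherwise stop. At most $K+1$ models are tested, and a model with invalidity above $\eps_2$ survives its test with probability at most $\delta/(K+1)$.
\end{proof}

\begin{remark}
If the adversary reports an invalid point whenever the filter permits one, then after at most $K$ reports $A\subseteq V$. The final model is then perfectly valid under all decoders at once. We do not know whether $\Oracle$ can replace $\Oracle^\pm$ in Theorem~\ref{thm:decoy}, or whether an oracle-efficient learner can attain the query bound of Theorem~\ref{thm:main} for every decoder.
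\end{remark}

\begin{thebibliography}{BEGNY26}

\bibitem[ABCH97]{ABCH97}
Noga Alon, Shai Ben-David, Nicol\`o Cesa-Bianchi, and David Haussler.
Scale-sensitive dimensions, uniform convergence, and learnability.
{\em Journal of the ACM}, 44(4):615--631, 1997.

\bibitem[BEGNY26]{BEGNY26}
Mo\"ise Blanchard, Ezra Edelman, Surbhi Goel, Shyam Narayanan, and Jialin Yu.
Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections.
arXiv:2611.28579, 2026.

\bibitem[DDS15]{DDS15}
Anindya De, Ilias Diakonikolas, and Rocco Servedio.
Learning from satisfying assignments.
In {\em SODA}, 2015.

\bibitem[GHMS23]{GHMS23}
Surbhi Goel, Steve Hanneke, Shay Moran, and Abhishek Shetty.
Adversarial resilience in sequential prediction via abstention.
In {\em NeurIPS}, 2023.

\bibitem[GKKM20]{GKKM20}
Shafi Goldwasser, Adam Tauman Kalai, Yael Tauman Kalai, and Omar Montasser.
Beyond perturbations: Learning guarantees with arbitrary adversarial test examples.
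In {\em NeurIPS}, 2020.

\bibitem[HK16]{HK16}
Elad Hazan and Tomer Koren.
The computational power of optimization in online learning.
In {\em STOC}, 2016.

\bibitem[HKKT18]{HKKT18}
Steve Hanneke, Adam Tauman Kalai, Gautam Kamath, and Christos Tzamos.
Actively avoiding nonsense in generative models.
In {\em COLT}, PMLR 75:209--227, 2018.

\bibitem[HKLM22]{HKLM22}
Max Hopkins, Daniel Kane, Shachar Lovett, and Gaurav Mahajan.
Realizable learning is all you need.
In {\em COLT}, 2022.

\bibitem[HMVZ26]{HMVZ26}
Steve Hanneke, Anay Mehrotra, Grigoris Velegkas, and Manolis Zampetakis.
What is learnable in Valiant's theory of the learnable?
arXiv:2605.13840, 2026.

\bibitem[KLZ26]{KLZ26}
Alkis Kalavasis, Shuchen Li, and Manolis Zampetakis.
PAC learning to sample: On computational aspects of language generation.
arXiv:2611.33464, 2026.

\bibitem[KM24]{KM24}
Jon Kleinberg and Sendhil Mullainathan.
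Language generation in the limit.
In {\em NeurIPS}, 2024.

\bibitem[KMV25]{KMV25}
Alkis Kalavasis, Anay Mehrotra, and Grigoris Velegkas.
On the limits of language generation: Trade-offs between hallucination and mode collapse.
In {\em STOC}, 2025.

\bibitem[KV24]{KV24}
Adam Tauman Kalai and Santosh Vempala.
Calibrated language models must hallucinate.
In {\em STOC}, 2024.

\bibitem[Lit88]{Lit88}
Nick Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm.
{\em Machine Learning}, 2(4):285--318, 1988.

\bibitem[LS20]{LS20}
Tor Lattimore and Csaba Szepesv\'ari.
Exploration by optimisation in partial monitoring.
In {\em COLT}, 2020.

\bibitem[LW94]{LW94}
Nick Littlestone and Manfred Warmuth.
The weighted majority algorithm.
{\em Information and Computation}, 108(2):212--261, 1994.

\bibitem[Mon26]{Mon26}
Omar Montasser.
Agnostic online learning with reliable abstention.
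arXiv:2611.37947, 2026.

\bibitem[RC24]{RC24}
Nick Rittler and Kamalika Chaudhuri.
Distribution learning with valid outputs beyond the worst-case.
In {\em NeurIPS}, 2024.

\bibitem[RSS12]{RSS12}
Alexander Rakhlin, Ohad Shamir, and Karthik Sridharan.
Relax and randomize: From value to algorithms.
In {\em NIPS}, 2012.

\bibitem[WGS25]{WGS25}
Changlong Wu, Ananth Grama, and Wojciech Szpankowski.
No free lunch: Fundamental limits of learning non-hallucinating generative models.
In {\em ICLR}, 2025.

\bibitem[YB26]{YB26}
Jialin Yu and Mo\"ise Blanchard.
Distribution-free sequential prediction with abstentions.
arXiv:2602.17918, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:cells}}
\label{sec:appendix}

We use the parameters of Section~\ref{sec:main} and two results of~\cite{ABCH97} on a class $F$ of functions into $[0,1]$.
\begin{itemize}
\item On any $n\ge2$ points and for any $\rho\in(0,1)$, the class $F$ has an $\ell_\infty$ cover of radius $\rho$ whose logarithmic size is $O\big((1+\fat_{\rho/4}(F))\log^2(n/\rho)\big)$.
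\item With $s=1+\fat_{\gamma/24}(F)$, any sample of size at least $O\big(s\log^2(s/\gamma)/\gamma^2\big)$ estimates all means $p(f)$ to within $\gamma$ with probability $15/16$.
\end{itemize}
To obtain the partition, take a cover of radius $\gamma/2$ on $X_P$ and assign each model to a nearest element of the cover. The second result gives (a) with probability $15/16$.

For (b) we use double sampling. Put $\eta=\beta\kappa$ and assume $P\ge8/\eta$. Suppose that some $f,g\in F$ differ by at most $\gamma$ on $X_P$, while $p\{|f-g|>3\gamma\}>\eta$. By a Chernoff bound, with probability at least $1/2$ a second sample of size $P$ has at least $\eta P/2$ entries with $|f-g|>3\gamma$.

Fix a cover of radius $\gamma/2$ on the combined sample, chosen without regard to the order of its entries. The elements $\tilde f,\tilde g$ that approximate $f,g$ then satisfy $|\tilde f-\tilde g|\le2\gamma$ on the whole first sample, and $|\tilde f-\tilde g|>2\gamma$ on at least $\eta P/2$ entries of the second. Swapping corresponding entries of the two samples independently at random preserves their joint law. For a fixed pair $\tilde f,\tilde g$, the swaps produce this pattern with probability at most $2^{-\eta P/2}$. A union bound over pairs shows that (b) fails with probability at most
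$$2\exp\big(O(s\log^2(P/\gamma))\big)\,2^{-\eta P/2}.$$
This is at most $1/16$ once $P$ exceeds a threshold of order $\widetilde O(s/\eta)$. \qed

\end{document}
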